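# INTEGER PROGRAMMING OVER A GROUP OF ORDER $D$ WITH $O(\log D)$ VARIABLES IN TIME $D^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for minimizing a linear function with arbitrary nonnegative coefficients over the nonnegative integer solutions of an equation in an abelian group of order $D$. With $n\le C\log D$ variables its expected time is $D^{1-\varepsilon}$, up to a polynomial in $n$ and $\log D$, where $\varepsilon>0$ depends only on $C$. The algorithm builds a network that is independent of the costs, so Gomory's corner polyhedron has an extended formulation of the same size. A second algorithm improves the dependence on $C$ for groups of bounded exponent, and applies to soft-decision decoding of all binary linear codes. The first algorithm extends to integer programs with a fixed number of equations and $O(\log\Delta)$ nonnegative variables, the largest basis determinant $\Delta$ taking the place of $D$. Upper bounds on the variables are not treated.

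## 1. Introduction.

Our subject is the group problem

$$\text{(I)}\qquad \text{Minimize } cx\quad\text{subject to}\quad \alpha(x):=\sum_{j=1}^n\alpha_jx_j=\alpha_0,\qquad x\ge0\text{ and integer}.$$

The $c_j$ are nonnegative reals. The $\alpha_j$ belong to an abelian group $G$ of order $D\ge2$, given as a product of cyclic groups.

Problem (I) arises from the integer program

$$\text{(II)}\qquad \text{Minimize } cx\quad\text{subject to}\quad Ax=b,\qquad x\ge0\text{ and integer},$$

where $A$ and $b$ are integral and $A$ has $d$ independent rows. Gomory [7] obtained it by taking an optimal linear programming basis $A_B$ and letting the basic variables assume either sign. The group is then $\mathbb Z^d/A_B\mathbb Z^d$, of order $|\det A_B|$.

The classical methods for (I) take about $nD$ steps. If $A$ has $O(d)$ columns and the determinant is exponential in $d$, then $n=O(\log D)$, and the whole difficulty lies in the factor $D$. Glover [6, §5] sought to solve for one right-hand side while generating only part of the group. We show that in this range a fraction $D^{-\varepsilon}$ of the group always suffices, whatever the group and the costs.

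Throughout, $\log$ has base 2, $C\ge2$ is an integer, and $O^*$ hides a fixed polynomial in $n$ and $\log D$. Arithmetic operations and comparisons on costs count as single steps. Our results are as follows, with
$$\varepsilon=\Theta\big(1/(C\log^3C)\big).$$

(i) If $n\le C\log D$, problem (I) is solved in expected time $O^*(D^{1-\varepsilon})$, with error probability at most $1/D$ (Theorem 2).

(ii) If in addition $qG=0$, then $\varepsilon$ may be replaced by $\Theta(1/(q^2\log^4(Cq)))$ (Theorem 3).

(iii) If $n\le C\log D$, the convex hull of the solutions of (I) is the projection of a polyhedron with $O^*(D^{1-\varepsilon})$ inequalities (Theorem 4).

(iv) Let $\Delta$ be the largest absolute $d\times d$ minor of $A$. If $d$ is fixed, $n\le C\log\Delta$, and (II) has an optimal solution, then one is found with probability at least $1-1/\Delta$, in expected time $\Delta^{1-\varepsilon}$ times a polynomial in the input length (Theorem 6). This includes the unbounded knapsack problem with arbitrary profits and largest weight $\Delta$.

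Theorem 5 shows that for networks of our kind $\varepsilon$ must tend to 0 as $C$ grows. Our values of $\varepsilon$ are very small, and we report no computational experience.

## 2. Methods for solving (I).

Gomory [7] and Shapiro [18] solve (I) by dynamic programming over $G$; see [9] for a recent treatment. Glover [6] generates optimal solutions in order of cost. His accelerated method stops near half the optimal cost and joins two of the solutions generated. It can still generate about $D/2$ elements, even when $n=1$. For $G=\mathbb Z_2^m$ the dynamic program is the syndrome trellis of coding theory [19].

Later work has mainly followed two directions.

The first reduces the dependence on $n$ in pseudopolynomial bounds. It includes reductions of integer programs and unbounded knapsack problems to $(\min,+)$-convolution [5], [11], the recent subquadratic algorithm for that convolution [2], and an improvement on Bellman's recursion [17]. These bounds are all at least linear in the number of states.

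The second seeks bounds in terms of $n$ alone, such as $(\log n)^{O(n)}$ for integer programming [16] and $2^{0.49n}$ for subset sum [15]. These exceed $D$ when $n$ is a large multiple of $\log D$. In that range we know of no earlier worst-case bound $D^{1-\Omega(1)}$ for (I) with arbitrary costs.

We use the *representation technique* of Howgrave-Graham and Joux [10]: when a solution can be assembled in many ways, most partial solutions may be discarded at random. It was applied to worst-case instances in [3] and [14]. Our contribution is to apply it at every stage of a long chain of short moves, and to generate only the surviving moves. The number of representations then divides the work twice, while the number of possible moves multiplies it once.

The method of §5 combines Glover's stopping idea with the sampling of midpoints that Nederlof [14] used for set cover. The ingredient added there is Lemma 6.

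## 3. Simplified version of the algorithm.

This section is informal. The precise algorithms follow in §§4 and 5, and their proofs in §6.

Consider the solution $x=(1,1,1,1)$ of
$$3x_1+7x_2+12x_3+20x_4\equiv11\pmod{31}.$$
If $x$ is assembled two variables at a time, the intermediate group element may be any of $10,15,23,19,27,1$. A table that retains just one of these will find $x$. Some optimal solution of (I) always has distinct partial sums (Lemma 1), so such choices are plentiful.

Now let $G=\mathbb Z_2^m$, where only 0–1 solutions matter. Call a set of $t$ variables a *move*; there are $N=\binom nt$ moves. As long as $\sigma$ variables of $x$ remain to be added, at least $F=\binom\sigma t$ moves continue toward $x$. We may therefore keep, at each stage, a random fraction $\rho$ of the group, with $\rho$ slightly above $1/F$. The last $\sigma$ variables are found by enumeration.

A stage then has $\rho D$ elements, and from each of them about $\rho N$ moves lead to elements that are kept. Its size is roughly
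$$D\,N/F^2\le D\,(ent/\sigma^2)^t.$$
If $n$ and $\sigma$ are proportional to $m$, and $t$ is a small multiple of $m$, this is $D^{1-\Omega(1)}$.

Testing all $N$ moves at each element would forfeit the gain. We therefore keep or discard whole cosets of a subgroup of small index, and list the surviving moves once for each coset. Nothing need be remembered about the variables already used, since repeating one does not harm feasibility.

## 4. Procedures for handling large values and arbitrary groups.

Two difficulties remain: the variables may be large, and $G$ may have no suitable subgroup. We treat them in a slightly wider setting, needed in §8.

A nonnegative integer vector $x$ is *$\mu$-irreducible* if no group element equals $\alpha(y)$ for more than $\mu$ integer vectors $0\le y\le x$. For $\mu=1$ this is Gomory's notion of an *irreducible* vector [8].

A *network* is an acyclic directed graph with a source and a sink, whose arcs are labeled by nonnegative integer vectors. A path *yields* the sum of its labels. We require that every source–sink path yield a feasible solution of (I), and say that the network *contains* these solutions.

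In this section, in Lemmas 2–5 and in Theorem 1, $D\ge2$ may be any integer with $D\ge\mu|G|$ and $n\le C\log D$. Let $K$ be a sufficiently large absolute constant, and put
$$m=\lceil\log D\rceil,\quad L=\lceil K\log C\rceil,\quad \varepsilon=\frac1{16CL^3},\quad \sigma=\lceil m/L\rceil,\quad t=\lfloor\varepsilon m\rfloor .$$
Every $\mu$-irreducible vector satisfies
$$\prod_j(1+x_j)\le\mu|G|\le2^m. \tag{1}$$

If $t=0$, use the classical network. It has one stage for each vector $2^ie_j$ with $0\le i<m$, where $e_j$ is the $j$th unit vector. From each group element, one arc adds that vector and another adds 0. For the rest of the section suppose $t\ge1$.

*Moves.* A *digit* is a vector $2^ie_j$ with $0\le i<L$. A *move* is a sum of $t$ distinct digits. Put
$$N=\binom{nL}{t},\qquad F=\binom\sigma t,\qquad \rho=\min\{1,\,3m\mu/F\}.$$

*Large values.* These are placed on the first and last arcs of a path. A *pattern* is a nonnegative integer vector $(b_1,\dots,b_n)$ with at most $\sigma$ nonzero components and with sum at most $m+\sigma$. Let $E$ consist of the vectors $y$ such that, for some pattern, each $y_j$ is a sum of distinct powers $2^i$ with $i$ even and $i<b_j$. Let $E'$ consist of the vectors $2y+w$, where $y\in E$ and $w$ is a sum of at most $\sigma$ distinct digits.

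*Addresses.* In place of cosets we use rounded characters, a form of almost linear hashing (compare [4]). Put $r=4tL$ and $Q=36L$. Given homomorphisms $\chi_1,\dots,\chi_r:G\to\mathbb R/\mathbb Z$, the *address* of $g$ is
$$\varphi(g)=\big(\lfloor Q\chi_1(g)\rfloor,\dots,\lfloor Q\chi_r(g)\rfloor\big)\in\mathbb Z_Q^r .$$
Thus
$$\varphi(g+g')-\varphi(g)-\varphi(g')\in\{0,1\}^r. \tag{2}$$
The characters *separate the moves* if, whenever two moves have $\alpha(z)\ne\alpha(z')$, some $\chi_i(\alpha(z)-\alpha(z'))$ is at distance at least $1/6$ from 0.

ALGORITHM FOR THE NETWORK.

1. Draw $\chi_1,\dots,\chi_r$ independently and uniformly. Repeat until they separate the moves.

2. Cut each factor of $\mathbb Z_Q^r$ into six cyclic intervals of length $6L$, starting at an independent uniformly random point. The products of these intervals are the *cells*.

3. For each $y\in E$, create an arc labeled $y$ from the source to the node $(0,\alpha(y))$.

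4. For $i=1,\dots,m$, do the following.

   (a) Mark each cell afresh, independently with probability $\rho$.

   (b) For each $a\in\mathbb Z_Q^r$, list the moves $z$ for which $a+\varphi(\alpha(z))$ lies in a marked cell.

   (c) For each existing node $(i-1,g)$ and each $z$ on the list of $\varphi(g)$, create an arc labeled $z$ from that node to $(i,g+\alpha(z))$.

5. For each $z\in E'$ and each $i$ such that the node $(i,\alpha_0-\alpha(z))$ exists, join that node to the sink by an arc labeled $z$.

A node $(i,g)$ is created only when an arc reaches it, and nodes are stored in a search tree. To solve (I), take $\mu=1$, give an arc labeled $z$ the length $cz$, and find a shortest source–sink path.

## 5. An accelerated version for groups of small exponent.

Suppose $qG=0$, $D=|G|$ and $n\le C\log D$. By using the costs to choose the elements stored, we obtain a better dependence on $C$.

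Add a symbolic infinitesimal to each cost, so that all costs are positive, and arrange that $c_1\le\dots\le c_n$. For this algorithm the parameters are $m=\lceil\log D\rceil$ and
$$L=\lceil K\log(Cq)\rceil,\quad \sigma=\lceil m/L\rceil,\quad \tau=\lfloor m/L^2\rfloor,\quad k=\lfloor\tau/(5q)\rfloor,\quad W=\lceil 2D\,2^{-k^2/m}\rceil .$$
Let $Z_s$ be the set of vectors in $\{0,\dots,q-1\}^n$ with at most $s$ nonzero components. If $k=0$, solve (I) by the classical method. Otherwise proceed as follows.

ACCELERATED ALGORITHM.

1. Admit every feasible vector of $Z_\sigma$ as a candidate.

2. For each $J=\{1,\dots,i\}$, $i\le n$, do the following.

   (a) Using only the variables in $J$, generate group elements in order of least cost by Dijkstra's method. Stop when $W$ elements are settled or none remain. Let $y(h)$ be the solution recorded for a settled element $h$.

   (b) Draw $\lceil m(m+1)D\,2^{\tau-\sigma}\rceil$ independent uniform elements $h\in G$. For each of them and each $z\in Z_\tau$, put $h'=\alpha_0-h-\alpha(z)$. If both $h$ and $h'$ are settled, admit $y(h)+y(h')+z$ as a candidate.

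3. Return the cheapest candidate, or report infeasibility if there is none.

## 6. Theorems and proofs.

The first lemma is due to Gomory [8].

LEMMA 1. *If (I) is feasible, it has an irreducible optimal solution.*

*Proof.* An optimum exists, since reducing the variables modulo $|G|$ does not raise the cost. Let $x$ be the lexicographically least optimal solution. Suppose $y\ne y'$ lie between 0 and $x$, with $\alpha(y)=\alpha(y')$. The vectors $x\pm(y-y')$ are feasible and have average $x$. Both are therefore optimal, and one precedes $x$, a contradiction. ∎

Lemmas 2–5 concern the algorithm of §4, with $t\ge1$.

LEMMA 2. *We have $N\le4^{-t}F^2$ and $N\le2^{tL}$. Each of the numbers*
$$N^2,\qquad Q^r,\qquad 2^\sigma,\qquad M:=\sum_{i\le\sigma}\binom{CmL}{i}$$
*is at most $2^{m/20}$. Moreover $|E|\le2^{0.65m}$ and $|E'|\le2^{0.7m}$, and both sets can be listed in time $O^*(2^{0.7m})$.*

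*Proof.* Since $t\ge1$, we have $t\ge\varepsilon m/2$ and $t\le\sigma\le2m/L$. The estimates $N\le(eCmL/t)^t$ and $F\ge(m/(Lt))^t$ give
$$N/F^2\le(eCL^3t/m)^t\le(e/16)^t\le4^{-t}.$$

As $K$ grows, $\log(CL)/L$ tends to 0 uniformly in $C$. Hence $eCmL/t\le32eC^2L^4\le2^L$, so $N\le2^{tL}$. Also $tL\le m/(32L^2)$, and therefore
$$N^2\le2^{m/(16L^2)},\qquad Q^r\le(36L)^{m/(8L^2)},\qquad M\le(eCmL/\sigma)^\sigma\le(eCL^2)^{2m/L}.$$
For large $K$ these quantities, and $2^\sigma$, are at most $2^{m/20}$.

A pattern is determined by its support and its set of positive partial sums. These are subsets of $\{1,\dots,n\}$ and $\{1,\dots,2m\}$ of size at most $\sigma$, so there are at most $M^2$ patterns. Each allows $\sum\lceil b_j/2\rceil\le m/2+\sigma$ binary positions. Thus $|E|\le M^22^{m/2+\sigma}$ and $|E'|\le M|E|$. This count also describes how to list the sets. ∎

LEMMA 3. *Each trial in instruction 1 succeeds with probability at least $1/2$. After success, if $z,z'$ are moves with $\alpha(z)\ne\alpha(z')$, then $a+\varphi(\alpha(z))$ and $a+\varphi(\alpha(z'))$ lie in different cells, for every $a$.*

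*Proof.* Fix $g\neq0$, and let $p$ be the probability that a uniform character $\chi$ has $\chi(g)$ at distance less than $1/6$ from 0. The mean of $\cos2\pi\chi(g)$ is 0, so $0\ge p/2-(1-p)$, and $p\le2/3$. A trial thus fails with probability at most
$$N^2(2/3)^r\le(64/81)^{tL}\le1/2.$$

After success, some pair $Q\chi_i(\alpha(z))$, $Q\chi_i(\alpha(z'))$ is at cyclic distance at least $6L$ modulo $Q$. Since $6L$ is an integer, the same holds for their integer parts. Two points of one cell are at cyclic distance at most $6L-1$ in every coordinate. ∎

LEMMA 4. *The expected running time, and hence the expected number of arcs, is $O^*(2^{0.7m}+\mu^2|G|2^{-t})$.*

*Proof.* Fix the characters, an element $g$ and a stage $i\ge1$. By (2), the node $(i,g)$ can exist only if some cell meeting $\varphi(g)-\{0,1\}^r$ is marked at stage $i$. In each coordinate this set meets two intervals with probability $1/(6L)$, and otherwise one. The expected number of cells it meets is therefore
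$$(1+1/(6L))^{4tL}\le e^{2t/3}\le2^t.$$
The marks are independent of the cuts. So the expected number of nodes at stage $i$ is at most $\rho2^t|G|$.

Now condition on the cuts and on the marks through stage $i$. At a given node of that stage, each move produces an arc with probability $\rho$. By Lemma 2, the expected number of arcs from stage $i$ to stage $i+1$ is at most
$$\rho^2N\,2^t|G|\le9m^2\mu^2\,\frac N{F^2}\,2^t|G|\le9m^2\mu^2|G|2^{-t}.$$
From stage 0 to stage 1 there are at most $|E|N\le2^{0.7m}$ arcs.

Instruction 4(c) takes time $O^*(1)$ for each node scanned and each arc created, and every node scanned was created by an arc. Instructions 4(a) and 4(b) take time $O^*(Q^r(N+1))$. Instruction 1 takes expected time $O^*(N^2+1)$. Instructions 3 and 5 take time $O^*(2^{0.7m})$. ∎

LEMMA 5. *With probability at least $1-2^{-m}$, the network contains every $\mu$-irreducible feasible solution.*

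*Proof.* Call a set of $\sigma$ digits *rich* if the moves formed from it have at least $F/\mu$ distinct images under $\alpha$. Fix a stage, an element $g\in G$ and a rich set. By Lemma 3, the probability that no move from this set is on the list of $\varphi(g)$ is at most $(1-\rho)^{F/\mu}\le e^{-3m}$. There are at most $m2^mM$ such triples, and $m2^mMe^{-3m}\le2^{-m}$. Assume that none of these failures occurs.

Let $x$ be feasible and $\mu$-irreducible. Call $x_j$ *large* if $x_j\ge2^L$. By (1), at most $\sigma$ components are large. Their binary lengths $b_j\le1+\log x_j$ have sum at most $m+\sigma$, and so form a pattern. Separating the even and odd binary positions of the large components gives
$$x=y+2y'+\sum_{z\in P}z,\qquad y,y'\in E,$$
where $P$ is the set of digits in the binary expansions of the other components. An integer $x_j$ has at most $\log(1+x_j)$ ones in binary, so $|P|\le m$ by (1).

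Distinct subsets of $P$ have distinct sums, all between 0 and $x$. Since $x$ is $\mu$-irreducible, every $\sigma$-subset of $P$ is rich.

Leave the source by the arc labeled $y$. While at least $\sigma$ digits of $P$ are unused, choose $\sigma$ of them. Some move formed from these is listed for the current node, and we follow its arc. After $i\le m$ moves, fewer than $\sigma$ digits remain. If $w$ is their sum, the current node is $(i,\alpha_0-\alpha(2y'+w))$. Instruction 5 joins it to the sink by an arc labeled $2y'+w$. The resulting path yields $x$. ∎

THEOREM 1. *Let $D\ge\mu|G|$ and $n\le C\log D$. In expected time $O^*(\mu D^{1-\varepsilon})$, the algorithm of §4 builds a network that, with probability at least $1-1/D$, contains all $\mu$-irreducible feasible solutions. Its paths have at most $nm+2$ arcs.*

*Proof.* Suppose $t\ge1$. A path from the source to $(i,g)$ yields a vector with image $g$, so all source–sink paths yield feasible solutions. Lemmas 4 and 5 give the assertion, since $2^{-t}\le2D^{-\varepsilon}$.

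If $t=0$, then $D^\varepsilon<2$. The classical network has $O(nm|G|)$ arcs and, by (1), contains all the required solutions. ∎

Lemma 1 and Theorem 1 together give our main result.

THEOREM 2. *If $n\le C\log D$, problem (I) is solved in expected time $O^*(D^{1-\varepsilon})$, where $\varepsilon=\Theta(1/(C\log^3C))$. Any solution returned is feasible, and the answer is correct with probability at least $1-1/D$.*

We turn to the algorithm of §5, with its parameters and with $k\ge1$. Let $x$ be an irreducible optimal solution. Its components are less than $q$, and at most $m$ of them are nonzero. Instruction 1 finds $x$ unless more than $\sigma$ are nonzero, so assume this is the case.

Let the *head* consist of $\tau$ indices with the largest values $c_jx_j$, and let $\gamma>0$ be the least of these values. The rest of the support is the *tail*; let $T$ be its cost. Put $J=\{j:c_j\le\gamma\}$, a set that contains the tail. Let $U$ be the set of group elements attainable at cost at most $T/2+\gamma$ with the variables in $J$.

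We need two known facts.

(A) In a finite abelian group $\Gamma$ of exponent $q'$, a sequence with no nonempty zero-sum subsequence has length less than $q'(1+\ln(|\Gamma|/q'))$. This is due to van Emde Boas and Kruyswijk; see [1, Theorem 1.1].

(B) Let $f$ be a function of at most $m$ independent variables that changes by at most 1 when one variable changes. For $s\ge0$, each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $e^{-2s^2/m}$ [13].

LEMMA 6. *$|U|\le W$.*

*Proof.* Let $H$ be the subgroup generated by the $\alpha_j$, $j\in J$. If $|G/H|\ge2^k$, then $|U|\le|H|\le D2^{-k}\le W$.

Suppose $|G/H|<2^k$. Consider the sequence of the $x_j\alpha_j$, with $j$ in the head, taken modulo $H$. Remove nonempty zero-sum subsequences for as long as possible. By (A), fewer than $q(k+1)\le2qk$ terms remain. Set the corresponding components of $x$ to zero, and call the result $x'$. Since $\tau\ge5qk$,
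$$\alpha(x')\in H,\qquad cx'\ge T+3qk\gamma. \tag{3}$$
Also $x'$ is optimal for the right-hand side $\alpha(x')$, for otherwise $x$ could be improved.

Choose $\beta_1,\dots,\beta_p$ among the $\alpha_j$, $j\in J$, so that they generate $H$ and each enlarges the subgroup generated by its predecessors, by a factor $q_i\ge2$. Then $p\le m$, and each $h\in H$ is uniquely $\sum a_i\beta_i$ with $0\le a_i<q_i$.

Let $f(h)$ be the Hamming distance from $h$ to $U$ in these coordinates. For uniform $h$ the coordinates are independent, and (B) gives
$$\Pr(f=0)\Pr(f\ge k)\le e^{-k^2/m}.$$
Indeed, if $\mathbb Ef\le k$, use $2(\mathbb Ef)^2+2(k-\mathbb Ef)^2\ge k^2$. Otherwise the bound on the first factor suffices.

Assume $|U|>W$. Then $\Pr(f=0)>2e^{-k^2/m}$, so more than half of $H$ has $f<k$. One coordinate can be changed by adding fewer than $q$ copies of a $\beta_i$, each costing at most $\gamma$. Hence more than half of $H$ is attainable at cost at most $T/2+qk\gamma$.

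Every element of $H$ is then a sum of two such elements, and is attainable at cost at most $T+2qk\gamma$. This contradicts (3) and the optimality of $x'$. ∎

LEMMA 7. *Let $z$ be the restriction of $x$ to the head. At least $2^{\sigma-\tau}/(m+1)$ elements $h$ satisfy $h\in U$ and $\alpha_0-h-\alpha(z)\in U$, with the least costs of these two elements, using variables in $J$, adding to at most $T$.*

*Proof.* Give a subset $Y$ of the tail the cost $\sum_{j\in Y}c_jx_j$, and call it *balanced* if this is within $\gamma$ of $T/2$.

Starting from any subset, reverse the membership of the tail indices one at a time in a fixed order. This ends at the complement, and each step changes the cost by at most $\gamma$. So a balanced subset occurs on the way. That subset and the number of steps taken determine the starting subset. Hence there are at least $2^{\sigma-\tau}/(m+1)$ balanced subsets.

For each balanced $Y$, the element $h=\sum_{j\in Y}x_j\alpha_j$ has the stated properties, as $Y$ and its complement show. These elements are distinct because $x$ is irreducible. ∎

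THEOREM 3. *If $qG=0$ and $n\le C\log D$, the algorithm of §5 solves (I) with probability at least $1-1/D$ in time $O^*(D^{1-\varepsilon'})$, where $\varepsilon'=\Theta(1/(q^2\log^4(Cq)))$.*

*Proof.* Put $\varepsilon'=1/(400q^2L^4)$. If $k=0$, then $m<5qL^2$ and $D^{\varepsilon'}<2$, so the classical method is fast enough.

Let $k\ge1$. All candidates are feasible. Suppose $x$ is not found in instruction 1, and consider the set $J$ defined above. By Lemma 6, instruction 2(a) settles all of $U$. Instruction 2(b) misses the elements of Lemma 7 with probability at most $e^{-m}\le1/D$. Any one of them produces a candidate of cost at most $cx$.

For large $K$ we have $\tau\le\sigma/4$ and
$$|Z_\sigma|\le(eCqL)^{2m/L}\le2^{m/2},\qquad |Z_\tau|\le(2eCqL^2)^{m/L^2}\le2^{\sigma/4}.$$
The time is therefore $O^*(2^{m/2}+W+D2^{-\sigma/2})$. Finally $k\ge m/(20qL^2)$, so $\varepsilon'm\le k^2/m\le\sigma/2$. ∎

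COROLLARY. *Let a binary linear code of length $n$ be given by $m$ independent parity checks, and let $\lambda\in\mathbb R^n$. A codeword $v$ minimizing $\sum\lambda_jv_j$ can be found, with probability at least $1-2^{-m}$, in time $O^*(2^{(1-\varepsilon')m})$, where $\varepsilon'=\Theta(1/\log^4(2n/m))$.*

*Proof.* Let $v^0$ indicate the negative $\lambda_j$, and write $v=v^0+x$ modulo 2. This gives (I) over $\mathbb Z_2^m$, with costs $|\lambda_j|$ and with the syndrome of $v^0$ as right-hand side. Reducing a solution modulo 2 does not raise its cost. Apply Theorem 3 with $q=2$ and $C=\lceil2n/m\rceil$. ∎

At every fixed rate, exact soft-decision decoding is thus exponentially faster than the trellis bound $2^m$ of [19], for all binary linear codes and all received words.

## 7. Properties of the network.

The construction of §4 never consults the costs. Like other dynamic programs [12], it therefore describes a polyhedron. The *corner polyhedron* [8] is the convex hull of the feasible solutions of (I).

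THEOREM 4. *If $n\le C\log D$, the corner polyhedron is the projection of a polyhedron described by $O^*(D^{1-\varepsilon})$ inequalities.*

*Proof.* Assume (I) is feasible. Adding $De_j$ preserves feasibility, so the corner polyhedron is the convex hull of its vertices plus the nonnegative orthant. Each vertex is irreducible, since otherwise it would be the midpoint of two feasible vectors $x\pm(y-y')$.

By Theorem 1 and Markov's inequality, some network with $O^*(D^{1-\varepsilon})$ arcs contains all the vertices. Let $z_a$ be the label of arc $a$. A nonnegative unit flow $f$ from source to sink is a convex combination of paths, and each path yields a feasible solution. Hence the corner polyhedron is exactly
$$\Big\{\sum_af_az_a+w:\ f\text{ a nonnegative unit flow},\ w\ge0\Big\}.\qquad∎$$

No fixed $\varepsilon$ can serve for all $C$ in Theorem 1.

THEOREM 5. *For each prime $p\ge17$ and each $k\ge1$ there is a group equation with $D=(16p)^k$ and $n\le p\log D$ having the following property. Any network that contains an optimal solution for every positive cost vector has at least $D^{1-4/\log(16p)}$ arcs.*

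*Proof.* Choose $h_1,\dots,h_{4k}\in\mathbb Z_p^k$ so that every $2k$ of them span the space. A random choice fails with probability less than $16^kp^kp^{-2k}<1$, so such vectors exist.

Let $G=\mathbb Z_p^k\times\mathbb Z_2^{4k}$. For each $i\le4k$ and $a\in\mathbb Z_p$, introduce a variable with group element $(ah_i,e_i)$. Take $\alpha_0=(0,(1,\dots,1))$. Then $n=4kp\le p\log D$.

Each of the $p^{3k}$ tuples $(a_i)$ with $\sum a_ih_i=0$ gives a feasible 0–1 solution. It is the unique optimum when its variables cost 1 and all others cost 2. The network must therefore contain it. Choose a path yielding it, and charge the tuple to the arc on which the number of variables used first reaches at least $2k$.

All paths from the source to the initial node of this arc have the same image in $G$, since they have a common completion. The arc thus determines which indices $i$ were used before it, and the sum of the $a_ih_i$ over them. Adjoin the first few indices of its label to obtain a set $I$ of exactly $2k$ indices. Both $I$ and $\sum_{i\in I}a_ih_i$ are determined by the arc.

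The vectors indexed by $I$ span, and so do those indexed by its complement. Hence at most $p^k\cdot p^k$ tuples are charged to one arc. There are therefore at least $p^k=D^{1-4/\log(16p)}$ arcs. ∎

## 8. Extension to problem (II).

An optimal solution of Gomory's relaxation need not be feasible for (II). We use a different basis, chosen by the familiar device of maximizing a volume, and carry the sign conditions along the network. The costs may now have either sign.

THEOREM 6. *Let $A$ have $d$ independent rows and $n\le C\log\Delta$ columns, where $\Delta$ is its largest absolute $d\times d$ minor. Let $\ell$ be the encoding length of $A$ and $b$. If (II) has an optimal solution, one is found with probability at least $1-1/\Delta$ in expected time $\ell^{O(d)}\Delta^{1-\varepsilon}$.*

*Proof.* We may assume $n>d$. For a basis $B$ with complement $R$, put $\bar A=A_B^{-1}A_R$ and $\bar b=A_B^{-1}b$. Let $G=\mathbb Z^d/A_B\mathbb Z^d$, presented by means of the Smith normal form. Let $\alpha_j$ be the class of column $j$, and $\alpha_0$ the class of $b$. The vector $x_B=\bar b-\bar Ax_R$ is integral exactly when $\alpha(x_R)=\alpha_0$.

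*Choice of basis.* Let $x$ be the lexicographically least optimal solution, and let $B$ maximize $|\det A_B|\prod_{i\in B}(1+x_i)$. By Cramer's rule, $|\bar a_{ij}|(1+x_j)\le1+x_i$ for $i\in B$ and $j\in R$. Hence
$$|(\bar Ay)_i|<n(1+x_i)\qquad\text{for }0\le y\le x_R. \tag{4}$$

We claim that $x_R$ is $\mu$-irreducible for $\mu=(2n)^d$. Cut the range in (4) into $2n$ half-open intervals of length $1+x_i$. If more than $\mu$ vectors $y$ had one image in $G$, then two of them, $y\ne y'$, would fall in the same interval for every $i$.

The vector $v=\bar A(y-y')$ would then be integral, with $|v_i|\le x_i$. Both $x\pm(-v,\,y-y')$ would be feasible for (II), which is impossible as in Lemma 1. This proves the claim.

Apply Theorem 1 with $D=\mu\Delta$. With probability at least $1-1/\Delta$ the network contains $x_R$. Its paths have at most $\Lambda=nm+2$ arcs.

*Sign conditions.* For $i\in B$, let $u_i$ be the power of 2 with $u_i\le1+x_i<2u_i$. Give an arc labeled $z$ the integer weights $\lceil\Lambda(\bar Az)_i/u_i\rceil$, $i\in B$. Call a source–sink path *acceptable* if, for each $i$, the partial sums of its $i$th weights lie in $[-3n\Lambda,3n\Lambda]$ and their total is less than $\Lambda(\bar b_i+1)/u_i$.

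If an acceptable path yields $x'_R$, then $\bar b_i-(\bar Ax'_R)_i$ is an integer greater than $-1$. The path therefore gives a feasible solution of (II).

Conversely, a path yielding $x_R$ is acceptable. By (4), its partial sums are at most $(2n+1)\Lambda$ in absolute value. Its total is less than
$$\Lambda(\bar b_i-x_i)/u_i+\Lambda\le\Lambda(\bar b_i+1)/u_i .$$

Give each arc the length $(c_R-c_B\bar A)z$. A shortest acceptable path then gives an optimal solution of (II). Since the network is acyclic, such a path is found by dynamic programming with at most $(6n\Lambda+1)^d$ states per node.

*Enumeration.* The algorithm does not know $B$ or the $u_i$, so it tries all possibilities and returns the cheapest solution found. Every trial produces only feasible solutions. There are at most $n^d$ bases. By (1) the components of $x_R$ are less than $D$, so $x_i\le|\bar b_i|+n\Delta D$ for $i\in B$. This leaves $\ell^{O(1)}$ choices for each $u_i$. The expected time is
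$$\ell^{O(d)}\mu(\mu\Delta)^{1-\varepsilon}=\ell^{O(d)}\Delta^{1-\varepsilon}.\qquad∎$$

The method relies on the freedom to use a variable more than once. We do not know whether Theorem 2 holds for 0–1 variables in an arbitrary group with arbitrary costs.
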